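# A maximum principle for tagged pedestrian games with unconstrained velocities: arbitrary horizons, nonsmooth interactions and forbidden zones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aurell and Djehiche proved a maximum principle for a mean-field type game between ordinary and tagged pedestrians, driven by a fully coupled backward-forward equation. Their theorem needs differentiable coefficients and a well-posed state equation. This paper shows that a crowd which can add an arbitrary velocity to its own drift obeys the maximum principle on every horizon, in normal form, with no solvability assumption. The dynamics need only be Lipschitz and directionally differentiable along the equilibrium, and the costs locally Lipschitz with quadratic growth. As in the original model, the diffusion is uncontrolled and the target does not depend on the state. A tagged crowd with unconstrained velocity may also be confined to a nonconvex Lipschitz region. The velocity condition is sharp among closed convex velocity sets: for every other such set, some linear game has an equilibrium with no square-integrable multipliers, normal or abnormal. If the state equation is stable and there is no confinement, the nonsmooth principle holds for arbitrary control sets.

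**MSC 2020:** 49N80, 49K45, 49J52, 60H10, 91A15, 93E20

**Keywords:** pedestrian dynamics; backward-forward stochastic differential equations; mean-field type games; nonsmooth maximum principle; state constraints

## 1 Introduction

A *tagged pedestrian*, in the terminology of Aurell and Djehiche [3], has to be at a given place at a given time and is free to choose where to start. A fire fighter sent through a crowd is the typical example. Her path solves a backward stochastic differential equation (BSDE), the surrounding crowd follows a forward equation, and the two groups play a mean-field type game. The main theorem of [3] is a stochastic maximum principle (SMP) for the Nash equilibria of this game.

Three restrictions limit its use. First, the coupled backward-forward equation (BFSDE) must be well posed for all controls. This is known for short horizons or under monotonicity, and it can fail even for linear interactions. Second, the coefficients must be differentiable, while distances and contact forces have kinks. Third, the tagged pedestrian can be discouraged from entering a dangerous area but cannot be barred from it. This paper removes all three restrictions when the velocity is unconstrained, and shows that a speed limit can destroy the principle.

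### 1.1 Related work

#### 1.1.1 Optimal control and games of mean-field type

The SMP of mean-field type goes back to [1]. For fully coupled systems with convex control sets, see [19] for games and [13, 18] for mean-field control. Hu, Ji and Xue [12] allow nonconvex control sets and a controlled diffusion, without mean field and under a smallness condition on the coupling. These works assume smooth coefficients and a well-posed state equation. For well-posedness in the mean-field case, see [7]. Yong [22] treats the martingale integrand as an extra control, and obtains a condition that contains undetermined parameters.

Nonsmooth principles for forward equations begin with Mezerdi [16]. For degenerate Lipschitz diffusions, [5] constructs the adjoint on an extension of the probability space. Measurable drifts with additive noise are treated in [15]. In optimization, Harder [9] selects multipliers for complementarity constraints by maximizing a minimal norm, and Harder and Wachsmuth [10] obtain unconvexified conditions for a class of such problems in Lebesgue spaces. Their idea inspired Lemma B.2 below.

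#### 1.1.2 Pedestrian crowd modeling

Force-based models use positive parts to describe contact [11]. Walls were added to a forward mean-field crowd model in [4], through sticky reflection. Here the region is instead a hard constraint on the backward state. In deterministic control, such constraints produce measure multipliers [21]. See [20] for nonsmooth state-constrained problems on Wasserstein space.

### 1.2 Paper contribution and outline

Under the Lipschitz, growth and directional differentiability assumptions (A1)–(A2) of Section 2, the paper proves the following.

* A crowd with unconstrained velocity satisfies the SMP for every horizon and every strength of coupling (Theorem 2.1(a)). Solvability of the adjoint system is part of the conclusion.
* If that crowd is the tagged one, it may be confined to a nonconvex Lipschitz region, with no further constraint qualification.
* For a stable state equation without confinement, the SMP holds for arbitrary control sets (Theorem 2.1(b)). With differentiable data this is the necessary condition of [3].
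* Among closed convex velocity sets, only the whole space always yields square-integrable multipliers without well-posedness (Theorem 2.2).

Theorem 2.1 also has a converse under convexity and integrability conditions. Controlled diffusions are not treated, so the second-order principle of [12] is not covered.

Section 2 states the model and the results, and Section 3 gives examples. The proofs are in the appendices.

## 2 The tagged pedestrian model

Let $B$ be a finite-dimensional Brownian motion. Let $\mathcal F_0$ be independent of $B$ and countably generated up to null sets. The filtration is the augmentation of $\mathcal F_0\vee\sigma(B_s,\,s\le t)$, and $\mathcal F=\mathcal F_T$.

### List of symbols

* $T\in(0,\infty)$: the time horizon.
* $\mathcal L(\xi)$: the law of $\xi$.
* $\mathbb H$: the progressive processes in $L^2(dt\otimes\mathbb P)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$.
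* $\mathbb I$: the Itô processes $\xi_t=\xi_0+\int_0^t\mathsf D\xi\,ds+\int_0^t\mathsf S\xi\,dB$ with $\xi_0\in L^2(\mathcal F_0)$ and $\mathsf D\xi,\mathsf S\xi\in\mathbb H$.
* $\Theta=(X,Y,Z)\in\mathbb R^n$: the state, where $X,Y\in\mathbb R^d$.
* $\Xi=(X_T,Y_0,0)\in\mathbb R^n$: its free boundary values. We put $\|\Theta\|_*=\|\Theta\|+\|\Xi\|_{L^2}$.
* $\mathcal E=\mathbb R^n\times L^2(\Omega;\mathbb R^n)$: a separable Hilbert space.
* $\iota\xi$: the $\mathcal E$-valued random variable $\omega\mapsto(\xi(\omega),\xi(\cdot))$.
* $\bar B(w,\delta)$: a closed ball in $\mathbb R^d$.

A function $\varphi(\theta,\mu)$ of a state and a law is identified with its lift $\varphi(e)=\varphi(\theta,\mathcal L(\vartheta))$, where $e=(\theta,\vartheta)\in\mathcal E$.

### 2.1 Pedestrian dynamics

The ordinary crowd has index $x$ and the tagged crowd has index $y$. A feasible control of crowd $i$ is a process $u^i=(a^i,v^i)\in\mathbb H$ with values in $U^i=A^i\times V^i$. The *velocity set* $A^i\subset\mathbb R^d$ and the set $V^i\subset\mathbb R^{d_i}$ are nonempty and otherwise arbitrary. Given $x_0\in L^2(\mathcal F_0)$ and $y_T\in L^2(\mathcal F_T)$, the dynamics are

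$$
\begin{cases}
dX_t=\big(a^x_t+b^x(t,\Theta_t,\mathcal L(\Theta_t),v_t)\big)dt+\sigma(t,\Theta_t,\mathcal L(\Theta_t))\,dB_t, & X_0=x_0,\\
dY_t=\big(a^y_t+b^y(t,\Theta_t,\mathcal L(\Theta_t),v_t)\big)dt+Z_t\,dB_t, & Y_T=y_T,
\end{cases}\tag{2.1}
$$

where $v=(v^x,v^y)$. Taking $A^i=\{0\}$ gives the general model of [3]. Its splitting into a behavioral and an interaction velocity corresponds to $V^i$ being a point.

A *trajectory* is a triple $\Theta$ with $X,Y\in\mathbb I$, $Z=\mathsf SY$, $X_0=x_0$ and $Y_T=y_T$. Put

$$F=(a^x+b^x,\ \sigma,\ a^y+b^y),\qquad \mathsf L\Theta=(\mathsf DX,\mathsf SX,\mathsf DY),\qquad \operatorname{Res}(u,\Theta)=\mathsf L\Theta-F(\cdot,\iota\Theta,u).$$

A *play* is a feasible control pair $u$ together with a trajectory of zero residual, that is, a solution of (2.1). A control pair may belong to several plays or to none.

For comparison with [3], we state well-posedness in quantitative form. It is not a standing assumption.

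**(S)** There is $K$ such that, for every feasible $u$ and every trajectory $\Theta$, some play $(u,\tilde\Theta)$ satisfies $\|\tilde\Theta-\Theta\|_*\le K\|\operatorname{Res}(u,\Theta)\|$.

Appendix A verifies (S) for short horizons and for solvable strongly monotone systems.

The tagged crowd must stay in a nonempty closed set $D\subset\mathbb R^d$. A vector $\nu$ is a *proximal normal* at $y\in D$ if, for some $\tau>0$, $y$ is a nearest point of $D$ to $y+\tau\nu$. Clarke's normal cone $N_D(y)$ is the closed convex hull of all limits of proximal normals at points tending to $y$.

We assume throughout that no $N_D(y)$ contains a line. This holds for $\mathbb R^d$ and for the closure of any Lipschitz domain. Write $D^y=D$ and $D^x=\mathbb R^d$.

### 2.2 Pedestrian preferences

Crowd $i$ pays

$$J^i(u,\Theta)=\mathbb E\Big[\int_0^Tf^i(t,\Theta_t,\mathcal L(\Theta_t),u_t)\,dt+h^i(\Xi,\mathcal L(\Xi))\Big].$$

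**(A1)** The coefficients may be random. They are progressive ($h^i$ is $\mathcal F_T$-measurable) and continuous in $v$. There are a constant $L$ and nonnegative $\rho\in\mathbb H$, $\rho'\in L^2(\Omega)$ such that

$$
\begin{aligned}
&|F(t,e,u)-F(t,e',u)|\le L|e-e'|,\qquad |F(t,0,u)|\le\rho_t+L|u|,\\
&|f^i(t,e,a,v)-f^i(t,e',a',v)|\le\big(\rho_t+L(|e|+|e'|+|a|+|a'|+|v|)\big)\big(|e-e'|+|a-a'|\big),\\
&|h^i(e)-h^i(e')|\le\big(\rho'+L(|e|+|e'|)\big)|e-e'|,\\
&|f^i(t,0,u)|\le\rho_t^2+L|u|^2,\qquad h^i(0)\in L^1(\Omega).
\end{aligned}
$$

The second assumption concerns a given play $(\hat u,\hat\Theta)$. Write $\hat e_t=\iota\hat\Theta_t$.

**(A2)** For a.e. $(t,\omega)$, the map $F(t,\cdot,\hat u_t)$ has one-sided directional derivatives at $\hat e_t$ in all directions.

This holds for coefficients built from differentiable Lipschitz maps, norms, maxima, minima and integrals against the measure argument. No differentiability is required of the costs.

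Derivatives are replaced by the following set. For $\psi:\mathcal E\to\mathbb R$, let $\operatorname{Sub}\psi$ consist of those $\zeta\in\mathcal E$ such that for every $\delta>0$ there is $k\in\mathcal E$ with

$$\liminf_{l\to0}\frac{\psi(k+l)-\psi(k)-\zeta\cdot l}{|l|}\ge-\delta .\tag{2.2}$$

For locally Lipschitz $\varphi$, put

$$\varphi^+(e;k)=\limsup_{\varepsilon\downarrow0}\frac{\varphi(e+\varepsilon k)-\varphi(e)}{\varepsilon},\qquad \partial\varphi(e)=\operatorname{Sub}\varphi^+(e;\cdot).$$

The set $\partial\varphi(e)$ reduces to the gradient when there is one. It lies in Clarke's generalized gradient and can be strictly smaller (Lemma B.1).

For an $\mathcal E$-valued process $\zeta=(\zeta^0,\zeta^1)\in\mathbb H$, define $\bar\zeta=(\bar\zeta^x,\bar\zeta^y,\bar\zeta^z)\in\mathbb H$ by $\langle\bar\zeta,\Theta\rangle=\langle\zeta,\iota\Theta\rangle$ for all $\Theta\in\mathbb H$. Explicitly,
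$$\bar\zeta_t=\zeta_t^0+\mathbb E\big[\mathbb E\zeta_t^1\,\big|\,\mathcal F_t\big],$$
where $\mathbb E\zeta^1_t\in L^2(\Omega;\mathbb R^n)$ is a Bochner integral. For $\eta\in L^2(\Omega;\mathcal E)$, put $\bar\eta=\eta^0+\mathbb E\eta^1$.

#### 2.2.1 Mean-field type game

Let $(\hat u,\hat\Theta)$ be a play in which $\hat Y$ stays in $D$. A *deviation* of crowd $i$ is a play in which the other crowd's control is unchanged and $Y$ stays in $D^i$. Thus only the tagged crowd is responsible for the constraint.

The play is a *Nash equilibrium* if no deviation of either crowd lowers that crowd's cost. It is a *local* Nash equilibrium if this holds for deviations with $\|u-\hat u\|+\|\Theta-\hat\Theta\|_*$ small. When (2.1) is uniquely solvable and $D=\mathbb R^d$, Nash equilibria are those of [3].

Given $\lambda=(p,q,r)$, the Hamiltonian of crowd $i$ is

$$H^i(t,e,u^i)=f^i(t,e,u)+\lambda_t\cdot F(t,e,u),$$

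with the other crowd's control frozen at its value in $\hat u$. The signs are opposite to those in [3], so $H^i$ is minimized.

**Theorem 2.1.** *Assume (A1), and let $(\hat u,\hat\Theta)$ be a local Nash equilibrium satisfying (A2). Fix $i\in\{x,y\}$ and suppose that either*

*(a) $A^i=\mathbb R^d$, or*

*(b) condition (S) holds and $D^i=\mathbb R^d$.*

*Then there are $p,q,r,\kappa\in\mathbb H$, an $\mathcal E$-valued $\zeta\in\mathbb H$ and $\eta\in L^2(\Omega;\mathcal E)$ that solve the adjoint equations*

$$
\begin{cases}
p_t=\bar\eta^x+\displaystyle\int_t^T\bar\zeta^x_s\,ds-\int_t^Tq_s\,dB_s, & t\le T,\\[2mm]
r_t=-\mathbb E[\bar\eta^y\mid\mathcal F_0]-\displaystyle\int_0^t\bar\zeta^y_s\,ds-\int_0^t\bar\zeta^z_s\,dB_s-\kappa_t, & t<T,
\end{cases}\tag{2.3}
$$

*and satisfy, for a.e. $t$ and almost surely,*

$$\zeta_t\in\partial_eH^i(t,\hat e_t,\hat u^i_t),\qquad \eta\in\partial h^i(\iota\hat\Xi),\tag{2.4}$$

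$$H^i(t,\hat e_t,\hat u_t^i)=\min_{u\in U^i}H^i(t,\hat e_t,u).\tag{2.5}$$

*The process $\kappa$ is adapted and right-continuous, with $\kappa_{0-}=0$ and finite variation on compact subsets of $[0,T)$. Almost surely,*

$$d\kappa_t=\nu_t\,d|\kappa|_t\quad\text{with}\quad\nu_t\in N_{D^i}(\hat Y_t).\tag{2.6}$$

*In particular, $\kappa=0$ if $D^i=\mathbb R^d$.*

*Conversely, assume (A1) and let $D$ be convex. Suppose a play with $\hat Y$ in $D$ has such multipliers for each $i$, with $\sup_{t<T}|\kappa_t|\in L^2(\Omega)$. Suppose also that, almost everywhere,*

* *$h^i$ and $\underline H^i(t,\cdot)=\inf_{u\in U^i}H^i(t,\cdot,u)$ are finite and convex on $\mathcal E$;*
* *$H^i(t,\cdot,\hat u_t^i)$ is either Gâteaux differentiable at $\hat e_t$ or equal to $\underline H^i(t,\cdot)$.*

*Then the play is a Nash equilibrium.*

The proof is in Appendix C.

**Remark.** For differentiable data, $\bar\zeta$ is the state derivative of $H^i$ plus the usual expectation of its Lions derivative. If also $D=\mathbb R^d$, then (2.3)–(2.5) are the conditions of [3]. In case (a) the adjoint system may be ill posed, so its solvability comes from the equilibrium property.

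A *Fritz John multiplier* is a number $\lambda_0\ge0$ together with a solution of (2.3)–(2.5) for the costs $\lambda_0f^i$ and $\lambda_0h^i$, such that $p,q,r\in\mathbb H$ and $(\lambda_0,p,q,r)\neq0$.

**Theorem 2.2.** *Fix $T>0$, $i\in\{x,y\}$ and $D=\mathbb R^d$. Suppose that some nonzero linear form attains its minimum on $A^i$. Then there is a game satisfying (A1) and (A2), with affine dynamics and linear random costs, that has a Nash equilibrium at which crowd $i$ has no Fritz John multiplier.*

The proof is in Appendix D. The hypothesis covers every compact set and every closed convex set other than $\mathbb R^d$. Hence, for closed convex $A^i$, the SMP for crowd $i$ holds in all games satisfying (A1)–(A2) **if and only if** $A^i=\mathbb R^d$.

#### 2.2.2 Optimal control of mean-field type

Suppose the ordinary crowd is absent: $b^x=0$, $\sigma=0$, $U^x=\{0\}$, and no coefficient depends on $X$. Then (2.1) is a Lipschitz BSDE, and (S) follows from its standard estimate.

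**Corollary 2.3.** *In this case, assume (A1) and either $A^y=\mathbb R^d$ or $D=\mathbb R^d$. Every locally optimal play satisfying (A2) satisfies (2.3)–(2.6) with $p=q=0$.*

## 3 Examples

### 3.1 Optimal control: keeping a tagged group together

Replace the squared distance to the group mean in [3, Section 3.1] by the distance itself. Take $d=1$, $A^y=D=\mathbb R$, $b^y=0$, $h^y=0$ and

$$f^y=\tfrac12|a^y|^2+c\,|Y_t-\mathbb EY_t|,\qquad c>0.$$

Let $y_T$ be $\mathcal F_0$-measurable and symmetric, with $|y_T|\le cT^2/2$. Put $t_*=T-\sqrt{2|y_T|/c}$, $s_t=\operatorname{sgn}(y_T)\mathbf 1_{t>t_*}$ and

$$\hat Y_t=\tfrac c2\operatorname{sgn}(y_T)\big((t-t_*)^+\big)^2,\qquad \hat a^y_t=c\int_0^ts_\tau\,d\tau .$$

By symmetry, $\mathbb E\hat Y_t=\mathbb Es_t=0$. The subgradient with $y$-components $(cs_t,-cs_t)$ gives $\bar\zeta^y=cs$, so $r=-\hat a^y$ satisfies (2.3)–(2.5). By the converse in Theorem 2.1, this play is optimal. Each pedestrian stays exactly at the group mean, where the cost has a kink, until time $t_*$.

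### 3.2 Optimal control: a forbidden zone

Take $A^y=\mathbb R^d$, $b^y=0$, $f^y=\frac12|a^y|^2$ and a smooth deterministic cost $h(Y_0)$ satisfying (A1). The region $D$ may be nonconvex and the target may be random. At any local optimum, Corollary 2.3 gives

$$\hat a^y_t=\nabla h(\hat Y_0)+\kappa_t .$$

The chosen velocity therefore changes only at contact with the forbidden zone, and then in a normal direction pointing into the zone, like a taut string.

### 3.3 Mean-field type game: beyond the horizon of well-posedness

Let $B$ be scalar, $T=3\pi/4$ and $A^x=A^y=D=\mathbb R$. Consider

$$dX=(a^x+Y)\,dt+dB,\qquad dY=(a^y-X)\,dt+Z\,dB,\qquad X_0=Y_T=0 .$$

For $a^x=a^y=0$ there is no solution. Indeed, $Y_t\cos(T-t)-X_t\sin(T-t)$ would be a martingale ending at zero, which forces $Z_t=\tan(T-t)\notin\mathbb H$. So the theorem of [3] does not apply.

Let both crowds pay $\frac12(\|a^x\|^2+\|a^y\|^2+\|X\|^2+\|Y\|^2)$. The components $(a,X,Y)$ of plays form a closed affine set, which contains $a^x=Y=0$, $a^y=X=B$. Its element of least norm is a Nash equilibrium. By Theorem 2.1, a play is an equilibrium exactly when, for $i=x,y$, the systems

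$$dp^i=(r^i-X)\,dt+q^i\,dB,\quad p^i_T=0,\qquad dr^i=-(p^i+Y)\,dt,\quad r^i_0=0,$$

have square-integrable solutions with $a^x=-p^x$ and $a^y=-r^y$.

## 4 Concluding remarks and research perspectives

The proof needs only that a crowd can repair a small error in the dynamics at a proportional price. Stability of the state equation is one way to do so, and an unconstrained velocity is another.

Several questions remain. In Appendix D the adjoint equations have a pathwise solution that is not square integrable, so a weaker principle might survive under speed limits. Controlled diffusions, constraints shared by both crowds, and existence of equilibria in general are not addressed here.

## Appendix A. Mean-field BFSDE

Lipschitz mean-field SDEs and BSDEs have unique solutions, which depend in a Lipschitz way on additive perturbations in $\mathbb H$; see [6] for BSDEs. The usual contraction proofs use only the bound $\mathbb E|\Delta F_t|^2\le2L^2\,\mathbb E|\Delta\Theta_t|^2$, so they allow dependence on the law of $Z$. Below, $C$ depends only on $L$ and an upper bound for $T$.

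**Lemma A.1.** *Assume (A1) and either (a) or (b). There is $K$ with the following property. For every feasible $u$ and every trajectory $\Theta$ with $Y$ in $D^i$, there is a play $(\tilde u,\tilde\Theta)$ with $\tilde Y$ in $D^i$, such that $\tilde u$ differs from $u$ only in $a^i$ and*

$$\|\tilde u-u\|+\|\tilde\Theta-\Theta\|_*\le K\|\operatorname{Res}(u,\Theta)\|.$$

*Proof.* Case (b) is (S). In case (a), write $\epsilon=\|\operatorname{Res}(u,\Theta)\|$.

*Let $i=y$.* Keep $(Y,Z)$, and let $\tilde X$ solve the forward equation with $(Y,Z)$ as input. Then $\sup_t\|\tilde X_t-X_t\|_{L^2}\le C\epsilon$. Put $\tilde\Theta=(\tilde X,Y,Z)$ and $\tilde a^y=\mathsf DY-b^y(\cdot,\iota\tilde\Theta,v)$. This is a play, $\|\tilde a^y-a^y\|\le C\epsilon$, and $Y$ has not moved.

*Let $i=x$.* We use the control to damp the forward equation. Strong damping is the mechanism behind the solvability results of Pardoux and Tang [17].

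For $\xi\in\mathbb H$, let $(Y^\xi,Z^\xi)$ solve the backward equation with input $X+\xi$, and put $\Theta^\xi=(X+\xi,Y^\xi,Z^\xi)$. The BSDE estimate gives

$$\|\Theta^\xi-\Theta^{\xi'}\|\le C\|\xi-\xi'\|,\qquad \|\Theta^\xi-\Theta\|+\|Y_0^\xi-Y_0\|_{L^2}\le C(\|\xi\|+\epsilon).$$

For $\gamma>0$ define

$$(\Gamma\xi)_t=\int_0^te^{-\gamma(t-s)}\big(\sigma(s,\iota\Theta_s^\xi)-\mathsf SX_s\big)\,dB_s .$$

By Itô's isometry, $\|\Gamma\xi-\Gamma\xi'\|\le C\gamma^{-1/2}\|\xi-\xi'\|$ and $\|\Gamma0\|\le C\gamma^{-1/2}\epsilon$. Fix $\gamma$ with $C\gamma^{-1/2}\le\frac12$. Then $\Gamma$ has a fixed point $\xi$ with $\|\xi\|\le\epsilon$, and the isometry also gives $\|\xi_T\|_{L^2}\le C\epsilon$.

The process $X+\xi$ starts at $x_0$, has diffusion coefficient $\sigma(\cdot,\iota\Theta^\xi)$, and has drift $\mathsf DX-\gamma\xi$. Therefore

$$\tilde\Theta=\Theta^\xi,\qquad \tilde a^x=\mathsf DX-\gamma\xi-b^x(\cdot,\iota\Theta^\xi,v)$$

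define a play, and $\|\tilde a^x-a^x\|\le(C+\gamma)\epsilon$. ∎

**Short horizons.** Take $\gamma=0$ and add $\int_0^t\big(a^x+b^x(s,\iota\Theta^\xi,v)-\mathsf DX\big)ds$ to $\Gamma\xi$. For $T\le1$ this map has Lipschitz constant $C\sqrt T$. For small $T$ its fixed point proves (S).

**Monotone systems.** Suppose (2.1) is solvable for every control. Suppose also that, for some $c>0$, differences at equal controls satisfy

$$\mathbb E[\Delta b^y\cdot\Delta X+\Delta b^x\cdot\Delta Y+\Delta\sigma\cdot\Delta Z]\le-c\,\mathbb E|\Delta\Theta|^2 .$$

Compare a trajectory with a solution. Itô's formula for $\Delta X\cdot\Delta Y$ gives $c\|\Delta\Theta\|\le\|\operatorname{Res}\|$. The equations then bound $\Delta\Xi$, and (S) follows.

## Appendix B. Generalized differentiation and a multiplier rule

**Lemma B.1.** *Let $\varphi$ be locally Lipschitz on a Hilbert space.*

1. *$\partial\varphi(e)$ lies in Clarke's generalized gradient.*
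2. *If $\varphi$ is Gâteaux differentiable at $e$, then $\partial\varphi(e)=\{\nabla\varphi(e)\}$.*
3. *If $\varphi$ is convex, then $\partial\varphi(e)$ is the convex subdifferential.*
4. *For $\varphi=-|\cdot|$, the set $\partial\varphi(0)$ is the unit sphere, whereas Clarke's gradient is the unit ball.*

*Proof.* Clarke's directional derivative satisfies $\varphi^+(e;k+l)-\varphi^+(e;k)\le\varphi^\circ(e;l)$. So (2.2) gives $\zeta\cdot l\le\varphi^\circ(e;l)+\delta|l|$ for all $l$ and $\delta$, which proves 1. In 2, $\varphi^+(e;\cdot)$ is linear. In 3, one inclusion follows from 1 and the other by taking $k=0$. In 4, the point $k=0$ fails (2.2) for $\delta<1$, and at $k\ne0$ the gradient is $-k/|k|$. ∎

The next proof uses three classical results on a Hilbert space.

* *Minimax (Kneser–Fan–Sion).* For a function that is affine and continuous in each variable, the maximum over a weakly compact convex set and the infimum over a convex set may be interchanged.
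* *Asplund* [2]. A continuous convex function is Fréchet differentiable on a dense set.
* *Borwein–Preiss* [8, Ch. 1, Theorem 4.2]. If $Q$ is continuous and bounded above and $\epsilon>0$, there are $k,k'$ with $Q(k)\ge\sup Q-\epsilon$ and $\|k-k'\|\le1$, such that $k$ maximizes $Q-\epsilon\|\cdot-k'\|^2$.

Let $S$ be a finite measure space, $\mathcal H=L^2(S;\mathcal E)$ and $\mathcal G=L^2(S;\mathbb R^n)$. Let $G:S\times\mathcal E\to\mathbb R^n$ and $g:S\times\mathcal E\to\mathbb R$ be measurable in $s$ and vanish at $k=0$. Suppose they are Lipschitz in $k$, with constants $L$ and $\ell(s)$ respectively, where $\ell\in L^2(S)$. For $k\in\mathcal H$, write $G(k)=G(\cdot,k(\cdot))$ and $j(k)=\int_Sg(s,k(s))\,ds$.

**Lemma B.2.** *Let $\mathcal C\subset\mathcal H\times\mathcal G\times\mathbb R$ be a convex cone containing $0$. Suppose that, for some $K\ge0$,*

$$c+j(k)+K\|w-G(k)\|\ge0\qquad\text{for all }(k,w,c)\in\mathcal C.\tag{B.1}$$

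*Then there is $(\zeta,\lambda)\in\mathcal H\times\mathcal G$ such that*

$$c+\langle\zeta,k\rangle-\langle\lambda,w\rangle\ge0\qquad\text{for all }(k,w,c)\in\mathcal C,\tag{B.2}$$

*and $\zeta(s)\in\operatorname{Sub}\big(g(s,\cdot)+\lambda(s)\cdot G(s,\cdot)\big)$ for a.e. $s$.*

*Proof. Step 1: a multiplier for each direction.* Put $K_1=\|\ell\|+KL$ and $\gamma(k)=(k,-G(k))$. Let $M$ be the closed convex set of pairs $m=(\zeta,\lambda)$ that satisfy (B.2), $\|\zeta\|\le K_1$ and $\|\lambda\|\le K$.

Fix $k_0\in\mathcal H$. By (B.1) and the Lipschitz bounds,
$$c+j(k_0)+K_1\|k-k_0\|+K\|w-G(k_0)\|\ge0\quad\text{on }\mathcal C .$$
Write the two norms as maxima over balls. The minimax theorem gives $m=(\zeta,\lambda)$ in these balls with
$$c+\langle\zeta,k\rangle-\langle\lambda,w\rangle\ge\langle m,\gamma(k_0)\rangle-j(k_0)\quad\text{on }\mathcal C .$$
Since $\mathcal C$ is a cone containing $0$, it follows that

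$$m\in M\quad\text{and}\quad\langle m,\gamma(k_0)\rangle\le j(k_0).\tag{B.3}$$

*Step 2: regularization.* For $y\in\mathcal H\times\mathcal G$ put

$$\phi(y)=\min_{m\in M}\big(\langle m,y\rangle+\tfrac12\|m\|^2\big)=\tfrac12\operatorname{dist}(-y,M)^2-\tfrac12\|y\|^2,$$

and let $m(y)$ be the minimizer. Strong convexity in $m$ yields

$$\phi(y+z)\ge\phi(y)+\langle m(y),z\rangle-\tfrac12\|z\|^2 .\tag{B.4}$$

Define $\Psi(y)=\sup_{k\in\mathcal H}\big[\phi(\gamma(k)+y)-j(k)\big]$. By (B.3) and the boundedness of $M$, the function $\Psi$ is finite and Lipschitz. Moreover, $\Psi+\frac12\|\cdot\|^2$ is a supremum of convex functions. So $\Psi$ has a Fréchet derivative $m=(\zeta,\lambda)$ at some point $y_0$.

*Step 3: strong convergence.* Apply the Borwein–Preiss principle to $Q(k)=\phi(\gamma(k)+y_0)-j(k)$ with $\epsilon=1/N$. This gives points $k_N,k_N'$. Put $m_N=(\zeta_N,\lambda_N)=m(\gamma(k_N)+y_0)$. By (B.4),

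$$\Psi(y_0+z)\ge\Psi(y_0)-1/N+\langle m_N,z\rangle-\tfrac12\|z\|^2 .$$

As in Šmulian's lemma, take the supremum over $\|z\|=\tau$. This gives $\tau\|m_N-m\|\le1/N+o(\tau)$, with $o(\tau)$ independent of $N$. Hence $m_N\to m$ in norm. In particular $m\in M$, which proves (B.2).

*Step 4: localization.* Put $\zeta_N'=\zeta_N-2(k_N-k_N')/N$ and $\psi_N(s,\cdot)=g(s,\cdot)+\lambda_N(s)\cdot G(s,\cdot)$. The maximality of $k_N$ and (B.4) give, for all $l\in\mathcal H$,

$$\int_S\Big[\psi_N(s,k_N+l)-\psi_N(s,k_N)-\zeta_N'\cdot l+\tfrac12(3+L^2)|l|^2\Big]ds\ge0 .$$

Take $l=\mathbf 1_Al_0$, with $A$ measurable and $l_0$ in a countable dense subset of $\mathcal E$. It follows that, for a.e. $s$, the integrand is nonnegative for every $l\in\mathcal E$.

So (2.2) holds for $g(s,\cdot)+\lambda(s)\cdot G(s,\cdot)$ and $\zeta(s)$, at the point $k_N(s)$, with
$$\delta=|\zeta_N'(s)-\zeta(s)|+L|\lambda_N(s)-\lambda(s)|.$$
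Along a subsequence this tends to zero almost everywhere. ∎

## Appendix C. Proof of Theorem 2.1

Fix $i$ and drop it from $J^i,f^i,h^i,H^i$ and $D^i$. The other crowd's control stays frozen.

### C.1 Inward variations

For $y\in D$ and $\delta>0$ put

$$C_\delta(y)=\{w:\ w\cdot\nu\le0\text{ for all proximal normals }\nu\text{ at points }y'\in D\text{ with }|y'-y|<\delta\},$$

$$\operatorname{In}(y)=\{w:\ w\cdot\nu<0\text{ for all }\nu\in N_D(y)\setminus\{0\}\}.$$

The sets $C_\delta(y)$ are convex cones that increase as $\delta$ decreases, and $C_\delta$ has closed graph. Since $N_D(y)$ contains no line, $\operatorname{In}(y)$ is nonempty, open and convex, and it is dense in the polar cone of $N_D(y)$.

**Lemma C.1.**

1. *If $w\in C_\delta(y)$ and $|w|<\delta/2$, then $y+w\in D$.*
2. *If $w\in\operatorname{In}(y)$, there is $\delta>0$ such that $\bar B(w',\delta)\subset C_\delta(y')$ for all $(y',w')\in D\times\mathbb R^d$ near $(y,w)$. This inclusion implies $w'\in\operatorname{In}(y')$.*

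*Proof.* 1. Let $\varrho(s)=\operatorname{dist}(y+sw,D)^2$ for $s\in[0,1]$, and let $y_s$ be a nearest point of $D$ to $y+sw$. Then $|y_s-y|\le2|w|<\delta$, and $\nu=y+sw-y_s$ is a proximal normal at $y_s$. Thus, for $\tau>0$,
$$\varrho(s+\tau)\le|\nu+\tau w|^2\le\varrho(s)+\tau^2|w|^2 .$$
So $\varrho$ is nonincreasing, and $\varrho(1)=0$.

2. For some $\delta$ we have $\bar B(w,2\delta)\subset C_{2\delta}(y)$. Otherwise a limit of unit proximal normals would be a unit vector $\nu\in N_D(y)$ with $w\cdot\nu\ge0$. This gives the first claim. The second holds because $C_\delta(y')$ lies in the polar cone of $N_D(y')$. ∎

Let $\mathcal K$ be the set of bounded $Y'\in\mathbb I$ with $Y_T'=0$ for which there is $\delta>0$ such that $Y_t'\in C_\delta(\hat Y_t)$ a.s. for each $t$. This is a convex cone.

Call $\varphi\in C([0,T];\mathbb R^d)$ *inward at $\omega$* if $\varphi_t\in\operatorname{In}(\hat Y_t(\omega))$ for all $t$. Such paths exist, by Lemma C.1 and a partition of unity. By compactness they form an open set, and each satisfies $\bar B(\varphi_t,\delta)\subset C_\delta(\hat Y_t(\omega))$ for all $t$, with a single $\delta$.

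Enumerate all pairs $(\varphi^l,\delta_l)$ of an $\mathbb R^d$-valued polynomial with rational coefficients and a positive rational. The events

$$\Omega_l=\{\bar B(\varphi^l_t,\delta_l)\subset C_{\delta_l}(\hat Y_t)\text{ for all }t\}$$

cover $\Omega$ up to a null set.

Let $A\subset\Omega_l$ be any event in $\mathcal F_T$. The martingale $\mathbb P(A\mid\mathcal F_t)$ vanishes on the $\mathcal F_t$-event where the inclusion fails at time $t$. Hence

$$Y'_t=(T-t)\,\varphi^l_t\,\mathbb P(A\mid\mathcal F_t)\quad\text{belongs to }\mathcal K.\tag{C.1}$$

This step uses the backward nature of $Y$. Its martingale part is free, so $A$ may depend on the whole future.

### C.2 A variational inequality

A *variation* consists of

* a process $X'\in\mathbb I$ with $X_0'=0$;
* a process $Y'\in\mathcal K$;
* finitely many feasible controls $u_j$ of crowd $i$, with constant weights $\alpha_j\ge0$.

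Write $\Theta'=(X',Y',\mathsf SY')$ and $\Delta_jF=F(\cdot,\hat e,u_j)-F(\cdot,\hat e,\hat u)$, and define $\Delta_jf$ likewise. Let $S$ be the disjoint union of $[0,T]\times\Omega$, with the progressive $\sigma$-field, and $\Omega$. Associate with the variation the triple

$$k=(\iota\Theta',\iota\Xi'),\qquad w=\Big(\mathsf L\Theta'-\sum_j\alpha_j\Delta_jF,\ 0\Big),\qquad c=\sum_j\alpha_j\,\mathbb E\int_0^T\Delta_jf\,dt .$$

These triples form a convex cone $\mathcal C$.

On $[0,T]\times\Omega$, let $G$ be the directional derivative in (A2), and let $g$ be the upper derivative $f^+$ in $e$ at $(\hat e,\hat u)$. On $\Omega$, let $G=0$ and $g=h^+(\iota\hat\Xi;\cdot)$. By (A1), these maps satisfy the hypotheses preceding Lemma B.2.

**Lemma C.2.** *Inequality (B.1) holds on $\mathcal C$.*

*Proof. Step 1: creating a margin.* We may assume that there are $\delta,\gamma>0$ and a bounded nonnegative $m\in\mathbb I$ with $m_T=0$ such that

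$$\bar B(Y_t',m_t)\subset C_\delta(\hat Y_t)\ \text{ a.s. for each }t,\qquad u_j=\hat u^i\ \text{ wherever }m\le\gamma .\tag{C.2}$$

To see this, fix an integer $l_0$ and put

$$\Upsilon_t=(T-t)\sum_{l\le l_0}\varphi_t^l\,\mathbb P(\Omega_l\mid\mathcal F_t),\qquad m^0_t=(T-t)\sum_{l\le l_0}\delta_l\,\mathbb P(\Omega_l\mid\mathcal F_t).$$

Then $\bar B(\Upsilon_t,m^0_t)\subset C_\delta(\hat Y_t)$ for $\delta\le\min_{l\le l_0}\delta_l$. For $\beta>0$, replace $Y'$ by $Y'+\beta\Upsilon$, and replace each $u_j$ by $\hat u^i$ from the time $\varsigma=\inf\{t:m_t^0\le\beta\}$ onward. The new variation satisfies (C.2) with $m=\beta m^0$ and $\gamma=\beta^2$.

A nonnegative martingale has positive infimum wherever its terminal value is positive. So $\varsigma\to T$ on $\bigcup_{l\le l_0}\Omega_l$ as $\beta\to0$. Letting $\beta\to0$ and then $l_0\to\infty$, the new triples converge to the original one. Since the left side of (B.1) is continuous, the reduction is justified.

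*Step 2: spikes.* Let $\varepsilon>0$ be small. Choose disjoint intervals in $[0,1)$ of lengths $\varepsilon\alpha_j$. For an integer $N$, let $I_j$ be the set of $t\in[0,T]$ such that the fractional part of $Nt/T$ lies in the $j$-th interval. By approximation with step functions, every $\psi\in L^1(0,T)$ satisfies

$$\sup_t\Big|\int_0^t(\mathbf 1_{I_j}-\varepsilon\alpha_j)\psi\,ds\Big|\to0\qquad(N\to\infty).$$

The $\sigma$-component of $\Delta_jF$ is zero. Denote its two drift components by $\Delta_jb\in\mathbb R^{2d}$, and put

$$\Phi_t=\int_0^t\sum_j(\mathbf 1_{I_j}-\varepsilon\alpha_j)\frac{\Delta_jb}{m\vee\gamma}\,ds,\qquad\tau=\inf\{t:|\Phi_t|\ge\varepsilon^2\}\wedge T .$$

Then $\mathbb P(\tau<T)\to0$ as $N\to\infty$. Choose $N=N(\varepsilon)$ so that, for each $j$,

$$\|\mathbf 1_{\tau<T}\Delta_jb\|+\mathbb E\int_0^T\mathbf 1_{\tau<T}|\Delta_jf|\,dt+\Big|\mathbb E\int_0^T(\mathbf 1_{I_j}-\varepsilon\alpha_j)\Delta_jf\,dt\Big|\le\varepsilon^2 .\tag{C.3}$$

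Let $u^\varepsilon$ use $u_j$ on $I_j\cap[0,\tau]$ and agree with $\hat u$ elsewhere. Then $u^\varepsilon\to\hat u$ in $\mathbb H$. Define

$$(X^\varepsilon_t,Y_t^\varepsilon)=(\hat X_t,\hat Y_t)+\varepsilon(X_t',Y_t')+m_t\Phi_{t\wedge\tau},\qquad Z^\varepsilon=\mathsf SY^\varepsilon .$$

This is a trajectory, because $\Phi_0=0$ and $m_T=0$.

The last term has modulus at most $\varepsilon^2m_t$. By (C.2), $Y^\varepsilon_t-\hat Y_t$ lies in $C_\delta(\hat Y_t)$, and it is uniformly $O(\varepsilon)$. Lemma C.1 and path continuity show that $Y^\varepsilon$ stays in $D$ for small $\varepsilon$.

*Step 3: the residual.* The product rule, (C.2) and (C.3) give, in $L^2$,

$$(\iota\Theta^\varepsilon,\iota\Xi^\varepsilon)=(\hat e,\iota\hat\Xi)+\varepsilon k+O(\varepsilon^2),\qquad \mathsf L\Theta^\varepsilon=F(\cdot,\hat e,u^\varepsilon)+\varepsilon w+O(\varepsilon^2).$$

Hence

$$\varepsilon^{-1}\operatorname{Res}(u^\varepsilon,\Theta^\varepsilon)=w-\varepsilon^{-1}\big(F(\cdot,\hat e+\varepsilon k,u^\varepsilon)-F(\cdot,\hat e,u^\varepsilon)\big)+O(\varepsilon).$$

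The set $I=\bigcup_jI_j$ has measure $O(\varepsilon)$, so $\|\mathbf 1_Ik\|\to0$. We may therefore replace $u^\varepsilon$ by $\hat u$ in the difference quotient, with error $o(1)$. By (A2) and dominated convergence,

$$\varepsilon^{-1}\|\operatorname{Res}(u^\varepsilon,\Theta^\varepsilon)\|\to\|w-G(k)\| .\tag{C.4}$$

*Step 4: the cost.* By (C.3), $J(u^\varepsilon,\hat\Theta)-J(\hat u,\hat\Theta)=\varepsilon c+O(\varepsilon^2)$. By (A1), Cauchy–Schwarz and $\|\mathbf 1_Ik\|\to0$,

$$J(u^\varepsilon,\Theta^\varepsilon)-J(u^\varepsilon,\hat\Theta)=J(\hat u,\hat\Theta+\varepsilon\Theta')-J(\hat u,\hat\Theta)+o(\varepsilon).$$

The difference quotients of $f$ and $h$ on the right have an integrable bound, by (A1). The reverse Fatou lemma gives

$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\big(J(u^\varepsilon,\Theta^\varepsilon)-J(\hat u,\hat\Theta)\big)\le c+\int_Sg(s,k(s))\,ds.\tag{C.5}$$

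*Step 5: repair.* Lemma A.1 turns $(u^\varepsilon,\Theta^\varepsilon)$ into a deviation of crowd $i$. By (C.4), these deviations converge to $(\hat u,\hat\Theta)$.

On the unit ball around $(\hat u,\hat\Theta)$, the cost is Lipschitz in $(a,\Theta)$, uniformly in $v$. Call the constant $K_0$. For small $\varepsilon$, the equilibrium property gives

$$0\le J(u^\varepsilon,\Theta^\varepsilon)-J(\hat u,\hat\Theta)+K_0K\|\operatorname{Res}(u^\varepsilon,\Theta^\varepsilon)\| .$$

Divide by $\varepsilon$ and use (C.4) and (C.5). This gives (B.1) with the constant $K_0K$, which does not depend on the variation. ∎

### C.3 Necessity

Apply Lemma B.2. Its first multiplier has two parts, $\zeta$ on $[0,T]\times\Omega$ and $\eta$ on $\Omega$. Write the second as $\lambda=(\lambda^1,\lambda^2,r)$ on $[0,T]\times\Omega$. By (A2), the upper derivative of $f+\lambda\cdot F$ is $g+\lambda\cdot G$. So (2.4) holds for this $\lambda$.

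Define $(p,q)$ by the first line of (2.3), using martingale representation. Define $\kappa\in\mathbb H$ by the second line. For all $X',Y'\in\mathbb I$ with $X_0'=0$ and $Y_T'=0$, Itô's formula for $p\cdot X'+(r+\kappa)\cdot Y'$ gives

$$\langle\zeta,\iota\Theta'\rangle+\mathbb E[\eta\cdot\iota\Xi']=\langle(p,q,r),\mathsf L\Theta'\rangle+\langle\kappa,\mathsf DY'\rangle .\tag{C.6}$$

We now insert three kinds of variation in (B.2).

*Only $X'$.* The processes $\mathsf DX'$ and $\mathsf SX'$ are arbitrary, so (C.6) gives $(\lambda^1,\lambda^2)=(p,q)$.

*Only one spike.* We obtain
$$\mathbb E\int_0^T\big(H(t,\hat e_t,u_t)-H(t,\hat e_t,\hat u_t^i)\big)dt\ge0$$
for every feasible $u$. Let $u$ equal a fixed point of $U^i$ on a progressive set and $\hat u^i$ elsewhere. Letting that point run through a countable dense subset of $U^i$, continuity gives (2.5).

*Only $Y'$.* We obtain $\langle\kappa,\mathsf DY'\rangle\ge0$ for all $Y'\in\mathcal K$. Put $\Lambda(\psi)=\int_0^T\kappa_t\cdot\dot\psi_t\,dt$. Since $\kappa$ is adapted, the variation (C.1) gives

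$$\mathbb E\big[\mathbf 1_A\,\Lambda\big((T-\cdot)\varphi^l\big)\big]\ge0\qquad\text{for all events }A\subset\Omega_l .$$

So $\Lambda((T-\cdot)\varphi^l)\ge0$ a.s. on $\Omega_l$. Rational polynomials are dense in $C^1$, and the inward paths form an open set. Hence, for a.e. $\omega$,

$$\Lambda\big((T-\cdot)\varphi\big)\ge0\qquad\text{for every }C^1\text{ path }\varphi\text{ that is inward at }\omega.\tag{C.7}$$

Fix such an $\omega$ and an inward $C^1$ path $\varphi^*$. Choose $\delta>0$ so that all paths within uniform distance $\delta$ of $\varphi^*$ are inward. If $\psi\in C_c^1([0,T);\mathbb R^d)$ and $|\psi_t|\le\delta(T-t)$, then (C.7) applies to $\varphi^*\pm\psi/(T-\cdot)$. Therefore

$$|\Lambda(\psi)|\le\Lambda\big((T-\cdot)\varphi^*\big).$$

By the Riesz theorem, $\Lambda(\psi)=-\int\psi\cdot d\mu$ for a vector Radon measure $\mu$ on $[0,T)$. Fubini's theorem then gives $\kappa_t=\mu([0,t])$ for a.e. $t$. We take this version of $\kappa$. It is adapted, being the limit of averages over $[t,t+s]$ as $s\downarrow0$.

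Write $d\kappa=\nu\,d|\kappa|$. For $z\in\mathbb Q^d$, the set $O_z=\{t<T:z\in\operatorname{In}(\hat Y_t)\}$ is open in $[0,T)$. Let $\chi\ge0$ be smooth with compact support in $O_z$. Apply (C.7) to $\chi z/(T-\cdot)+\beta\varphi^*$ and let $\beta\downarrow0$. This gives $\int\chi\,z\cdot d\kappa\le0$.

Thus, for $|\kappa|$-a.e. $t$, we have $z\cdot\nu_t\le0$ for all rational $z\in\operatorname{In}(\hat Y_t)$. These $z$ are dense in the polar cone of $N_D(\hat Y_t)$, so (2.6) follows.

### C.4 Sufficiency

We first check that $\zeta_t$ is a convex subgradient of $\underline H(t,\cdot)$ at $\hat e_t$. If $H(t,\cdot,\hat u^i_t)=\underline H(t,\cdot)$, this is Lemma B.1.

In the differentiable case, $\underline H\le H(\cdot,\hat u^i)$, with equality at $\hat e$ by (2.5). Convexity gives, as $\tau\downarrow0$,

$$\underline H(\hat e+l)-\underline H(\hat e)\ge\frac{\underline H(\hat e)-\underline H(\hat e-\tau l)}\tau\ge\frac{H(\hat e,\hat u^i)-H(\hat e-\tau l,\hat u^i)}\tau\to\zeta\cdot l .$$

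In both cases $H(t,e,u)-H(t,\hat e_t,\hat u^i_t)\ge\zeta_t\cdot(e-\hat e_t)$ for all $e$ and $u$.

Let $(u,\Theta)$ be a deviation, and put $\Theta'=\Theta-\hat\Theta$. Use $f=H-\lambda\cdot F$, the convexity of $h$, and (C.6), which follows from (2.3) alone:

$$J(u,\Theta)-J(\hat u,\hat\Theta)\ge\langle\zeta,\iota\Theta'\rangle+\mathbb E[\eta\cdot\iota\Xi']-\langle\lambda,\mathsf L\Theta'\rangle=\langle\kappa,\mathsf DY'\rangle .$$

Since $D$ is convex, (2.6) gives $Y'\cdot d\kappa\le0$. Integration by parts yields $\int_0^t\kappa\cdot dY'\ge\kappa_t\cdot Y_t'$ for $t<T$. The stochastic integral is a martingale, because $\sup_{t<T}|\kappa_t|\in L^2$. Take expectations and let $t\uparrow T$. As $Y_T'=0$, we get $\langle\kappa,\mathsf DY'\rangle\ge0$. ∎

## Appendix D. Proof of Theorem 2.2

The construction combines two classical objects: the harmonic oscillator, a standard ill-posed forward-backward system [14], and the heat kernel martingale.

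**The game.** Choose $a_0^i\in A^i$ at which a nonzero linear form is minimal, and choose any point of the other crowd's velocity set. For a unit vector $\mathbf e$, put

$$\alpha=\mathbf e\cdot(a^x-a_0^x),\qquad\gamma=-\mathbf e\cdot(a^y-a^y_0).$$

We can choose $\mathbf e$ so that the variable belonging to crowd $i$ is nonnegative on $A^i$. Let $\varpi=3\pi/(4T)$, $\sigma=0$, $x_0=y_T=0$ and

$$b^x=\varpi(\mathbf e\cdot y)\mathbf e-a^x_0,\qquad b^y=-\varpi(\mathbf e\cdot x)\mathbf e-a_0^y .$$

From now on, $X,Y,Z$ denote the components along $\mathbf e$. They satisfy

$$dX=(\alpha+\varpi Y)\,dt,\qquad dY=-(\gamma+\varpi X)\,dt+Z\,dB .$$

Put $t_0=T/3$, $c_t=\cos\varpi(T-t)$ and $s_t=\sin\varpi(T-t)$. Then $s\ge0$ on $[0,T]$, $s\ge2^{-1/2}$ on $[0,t_0]$, and $c\ge0$ on $[t_0,T]$. The only zero of $c$ is $t_0$.

With $B^1$ the first coordinate of $B$, define

$$Q_t=(t_0-t)^{-1/2}\exp\Big(-\frac{(B_t^1)^2}{2(t_0-t)}\Big)\quad(t<t_0),\qquad Q_t=0\quad(t\ge t_0).$$

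On $[0,t_0)$ this is a positive martingale, with $\mathbb EQ_t^2=(t_0^2-t^2)^{-1/2}$. Hence $Q\in\mathbb H$, but its martingale integrand $q^Q$ is not square integrable on $[0,t_0)\times\Omega$.

Crowd $i$ pays

$$J^i=-\varpi\,\mathbb E\int_0^TQ_tY_t\,dt,$$

and the other crowd pays zero. Assumptions (A1) and (A2) hold.

**The equilibrium.** Consider the play $a=a_0$, $\Theta=0$, with any constant $v$. Its cost is zero. In any deviation of crowd $i$ we have $\alpha,\gamma\ge0$.

The process $W=cY-sX$ satisfies $dW=-(c\gamma+s\alpha)\,dt+cZ\,dB$ and $W_T=0$. Therefore, for $t<t_0$,

$$s_tX_t=c_tY_t-\mathbb E\Big[\int_t^T(c\gamma+s\alpha)\,d\tau\,\Big|\,\mathcal F_t\Big]\le c_tY_t+\mathbb E\Big[\int_t^{t_0}|c|\gamma\,d\tau\,\Big|\,\mathcal F_t\Big].$$

Since $|c_t|\le\varpi|t_0-t|$, the positive part of $X_t$ satisfies $\|X_t^+\|_{L^2}=O(t_0-t)$. Hence $\mathbb E[Q_tX_t]\le O\big((t_0-t)^{3/4}\big)$. Using $\varpi Y=\dot X-\alpha$ and the martingale property of $Q$,

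$$J^i=\mathbb E\int_0^{t_0}Q_t\alpha_t\,dt-\lim_{t\uparrow t_0}\mathbb E[Q_tX_t]\ge0 .$$

So the play is a Nash equilibrium.

**No multiplier exists.** Let $(\lambda_0,p,q,r)$, with $p,q,r\in\mathbb H$, solve the adjoint equations. The components orthogonal to $\mathbf e$ vanish. Along $\mathbf e$,

$$dp=\varpi r\,dt+q\,dB,\quad p_T=0,\qquad dr=-\varpi(p-\lambda_0Q)\,dt,\quad r_0=0 .$$

Put $M=c(p-\lambda_0Q)+sr$.

On $[t_0,T]$ we have $dM=cq\,dB$ and $M_T=0$. So $q=0$ there, and $r_{t_0}=M_{t_0}=0$.

On $[0,t_0)$ we have $dM=c(q-\lambda_0q^Q)\,dB$. As $t\uparrow t_0$, $M_t\to r_{t_0}=0$ in $L^2$, because $|c_t|\,\|Q_t\|_{L^2}\to0$. Hence $M=0$ and $q=\lambda_0q^Q$ on $[0,t_0)$.

Since $q\in\mathbb H$, this forces $\lambda_0=0$ and $q=0$. Finally, $c_0p_0=M_0=0$. So $(p,r)$ solves a homogeneous linear ordinary differential equation with zero initial value, and $(\lambda_0,p,q,r)=0$. ∎
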